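# How Parallel Can Belief Propagation Diagnosis Be? A Sharp Threshold for Weak Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much parallelism belief propagation (BP) tolerates when it diagnoses a distributed system from noisy-OR probes. The probes are divided equally among $r$ stations, which take turns updating their messages, so that $r=1$ is fully parallel BP. We consider large regular quasirandom networks, including random ones, in which each component is tested by sufficiently many weakly informative probes of length $k$. The answer is given by an explicit number $\Lambda<k-1$. If $r>\Lambda$, then with high probability BP converges, and its beliefs are nearly exact. If $r<\Lambda$, then for almost every fault prior BP fails to converge with high probability, although it uses the true model and the standard initialization. With long probes, a nearly perfect diagnosis can turn, within $O(\log n)$ parallel iterations, into one that alternately blames almost every component and almost none.

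## 1 Introduction

A distributed system can be monitored by *probes*, each of which tests several components at once. Rish [11] modeled probe outcomes by a noisy-OR Bayesian network and proposed belief propagation for diagnosis. One reason was that several stations, each in charge of some of the probes, can compute its messages in parallel. Her experiments left a puzzle: longer probes gave larger errors, and for the longest probes, adding more of them did not always help.

We ask whether parallelism itself can be harmful, and exactly how much of it is safe. When many failed probes are processed simultaneously, each looks for an explanation without knowing what the others have just found. Together they can blame too many components, and then retract too much. To limit this effect, let $r$ stations take turns, each updating a fraction $1/r$ of the probes. What is the smallest $r$ for which BP converges?

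We answer this for regular quasirandom networks with *weak* probes, meaning that either faults are rarely visible or probes rarely succeed, and that the number of probes per component is a correspondingly large constant. The threshold is $r=\Lambda$, where $\Lambda$ is $k-1$ times a normalized estimation error in a scalar channel. Convergence for $r>\Lambda$ holds at every fault prior $p$, and divergence for $r<\Lambda$ at all but countably many. When $p$ is small, the largest value of $\Lambda$ over all probing rates is of order $kp\ln(1/p)$. In this setting a single pass over the probes is already nearly optimal, and the threshold decides whether further iterations preserve that answer.

Oscillations of BP in noisy-OR networks were observed by Murphy, Weiss and Jordan [10]. For group testing, Coja-Oghlan et al. [4] attributed them to an instability of the mean message and removed them experimentally by randomized updates. The closest analysis is that of Caltagirone, Zdeborová and Krzakala [3]. They computed the corresponding unstable eigenvalue in the state evolution for compressed sensing, and found numerically that sequential updates help. The mechanism is therefore known. Our contribution is to prove what it does on a sparse network over unboundedly many iterations, and to find the exact amount of serialization that prevents it. Contraction criteria such as [5, 9] give only sufficient conditions for convergence. Korada and Urbanke [8] showed that, for suitable LDPC decoders below threshold, the limits of size and iteration count can be exchanged. Here they cannot.

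## 2 Background

The system has $n$ components with independent states $X_i$, where $P(X_i=1)=p$ and $1$ means faulty. A probe $a$ is a set of $k\ge2$ components. Given $\mathbf X$, the outcomes $T_a$ are independent, with success probability
$$P(T_a=0\mid \mathbf X)=\ell\, q^{\sum_{j\in a}X_j}.$$
Here $q$ is the inhibition probability and $\ell$ is the parameter $q_{leak}$ of [11]. We write $h=1-q$, $\theta=\ln\frac p{1-p}$ and $S(y)=1/(1+e^{-y})$. For a vector $f$, $\langle f\rangle$ is the average of its entries and $\|f\|=\langle f^2\rangle^{1/2}$. "With high probability" (whp) refers to $n\to\infty$.

**Networks.** The probes are divided among $r$ stations. Every component lies in exactly $d$ probes of each station, and thus in $c=rd$ probes. The network is *$\eta$-quasirandom* if $d\ge1/\eta$ and each station satisfies two conditions.

- **(Q1)** $\|Wf-\langle f\rangle\|\le\eta\|f\|$ for all $f\in\mathbb R^n$. Here $(Wf)_i$ averages $f_j$ over the station's probes $a\ni i$ and over $j\in a\setminus i$.
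- **(Q2)** $\big|E\prod_{l}f_l(j_l)-\prod_l\langle f_l\rangle\big|\le\eta$ for all $f_1,\dots,f_k\in[-1,1]^n$. Here $(j_1,\dots,j_k)$ lists a uniformly random probe $a$ of the station in random order.

If $d$ is a large constant and each station is a uniformly random regular bipartite graph, both conditions hold whp. Indeed, the incidence matrix $M$ satisfies $MM^\top=d\,\mathrm{Id}+d(k-1)W$. Whp its $n-1$ nontrivial singular values lie within $\sqrt{k-1}+1$ of $\sqrt{d-1}$ ([2], or [6] for $k=2$), so the nontrivial eigenvalues of $W$ are $O(d^{-1/2})$. For (Q2), multilinearity reduces the condition to $2^{kn}$ choices of signs. In the configuration model a switch changes the expectation in (Q2) by $O(k/nd)$, so by Azuma's inequality each choice fails with probability $e^{-\Omega(\eta^2nd/k^2)}$. Conditioning on simplicity costs a constant factor.

**Weak probes.** We fix the signal per component,
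$$\gamma=\frac{c\,h^2\ell}{1-\ell},$$
and take $c$ large in one of two ways.

- **Regime G:** $\ell\in(0,1)$ is fixed, so $h$ is of order $c^{-1/2}$. A fault only slightly raises the background failure rate. Put $h_0=0$.
- **Regime P:** $q\in(0,1)$ is fixed, so $\ell$ is of order $1/c$. Probes rarely succeed. Put $h_0=h$.

Each regime has an associated scalar channel. Let $X\sim\mathrm{Bernoulli}(p)$, and let $H^1,\dots,H^r$ be independent given $X$. In regime G, $H^g$ is Gaussian with mean $(X-\frac12)\gamma/r$ and variance $\gamma/r$. In regime P,
$$H^g=N^g\ln q+h\sigma/r,\qquad N^g\sim\mathrm{Poisson}(\sigma q^X/r),\qquad \sigma=\gamma(1-hp)^{k-1}/h^2 .$$
In both cases $H^g$ equals its own log-likelihood ratio. Hence the functions
$$\mu_s(x)=E\,S(\theta+H^1+\dots+H^s+x),\qquad 0\le s\le r,$$
satisfy $\mu_s(0)=p$, and $V_s=\mu_s'(0)$ is the minimum mean-square error of $X$ given $H^1,\dots,H^s$. In particular $V_0\ge V_r$. The law of $H=\sum_gH^g$ does not depend on $r$, so neither does $V=V_r$. We define
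$$\Lambda=\Lambda(p)=(k-1)\,\gamma\,(1-h_0p)^{k-2}\,V. \tag{1}$$

We fix $k,r,\gamma$, the regime with its fixed parameter, and a compact interval $I\subset(0,1)$ of priors. Constants $K$ and $O(\cdot)$ depend only on these. The symbol $o(1)$ denotes a quantity tending to zero **as $\eta\to0$**, uniformly in $n$, the network, $p\in I$ and time.

## 3 Distributed Diagnosis with Weak Probes

### 3.1 Belief Propagation

Let $u_{a\to i}$ be the message from probe $a$ to component $i$, written as a log-ratio. The belief that $i$ is faulty is $b_i=S(y_i)$, where $y_i=\theta+\sum_{a\ni i}u_{a\to i}$, and $i$ is declared faulty if $b_i>\frac12$. For noisy-OR factors, the BP update sets $u_{a\to i}=\ln q$ if $T_a=0$, and otherwise
$$u_{a\to i}=U\Big(\ell\prod_{j\in a\setminus i}\big(1-hS(y_j-u_{a\to j})\big)\Big),\qquad U(\pi)=\ln\frac{1-q\pi}{1-\pi}.$$

All messages start at $0$. In a *phase*, one station updates all its messages simultaneously, as in layered decoding [7]. A *sweep* consists of one phase of each station. The order may change from sweep to sweep, but is fixed in advance. A station is *active* once it has had a phase.

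We separate each message into a constant part and an interaction. Put $L_a=\ln q$ if $T_a=0$ and $L_a=U(\ell)$ otherwise. Let $\tau_a=T_a/(1-\ell)$ and
$$\Psi(\nu)=c(1-\ell)\Big[U\Big(\ell\prod_j(1-h\nu_j)\Big)-U(\ell)\Big],\qquad \nu\in[0,1]^{k-1}.$$
The update becomes $u_{a\to i}=L_a+v_{a\to i}/c$, where
$$v_{a\to i}=\tau_a\Psi\big((S(y_j-u_{a\to j}))_{j\in a\setminus i}\big). \tag{2}$$

In both regimes $h\ell/(1-\ell)=o(1)$, so $U(\ell)=o(1)$. Since $U'(\pi)=h/((1-\pi)(1-q\pi))$, we also have, uniformly in $\nu$,
$$\partial_j\Psi(\nu)=-\gamma\prod_{l\ne j}(1-h_0\nu_l)+o(1).$$
Thus $\Psi$ and its gradient are within $o(1)$ of those of $\Psi_0$, where $\Psi_0=-\gamma\sum_j\nu_j$ in regime G and $\Psi_0=\frac\gamma h\big(\prod_j(1-h\nu_j)-1\big)$ in regime P. Define
$$\psi(m)=\Psi_0(m,\dots,m),\qquad \varphi_s(x)=\psi(\mu_s(x))-\psi(p).$$
Each $\varphi_s$ is strictly decreasing, has bounded first and second derivatives, and satisfies
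$$\varphi_s(0)=0,\qquad \varphi_s'(0)=-\Lambda V_s/V.$$

### 3.2 Typical Outcomes

Let $B_i^g$ be the sum of $L_a$ over the probes $a\ni i$ of station $g$. It does not depend on the prior used by BP.

**Lemma 1.** *For every $p\in I$, the following hold whp.*

- **(T1)** *Each station satisfies (Q2) with $\prod_lf_l(j_l)$ multiplied by $\tau_a$ and with $\eta$ replaced by $o(1)$.*
- **(T2)** *The empirical distribution of the $n$ vectors $(B_i^g+\psi(p)/r)_{g\le r}$ is within $o(1)$ of the law of $(H^g)_{g\le r}$ in the bounded-Lipschitz metric.*

We call such an outcome vector $\mathbf T$ *$p$-typical*.

*Proof.* Condition on $\mathbf X$. The $\tau_a$ are then independent and bounded by $K$, with means $1+o(1)$. For fixed sign vectors $f_l$, Hoeffding's inequality bounds the probability of a deviation $d^{-1/4}$ by $2e^{-n\sqrt d/K}$. A union bound over $2^{kn}$ choices proves (T1).

Whp $|\langle\mathbf X\rangle-p|\le\eta$. By (Q2), for all but an $o(1)$ fraction of the components $i$, the averages of $\sum_{j\in a\setminus i}X_j$ and $\prod_{j\in a\setminus i}q^{X_j}$ over each station's probes $a\ni i$ are then $(k-1)p+o(1)$ and $(1-hp)^{k-1}+o(1)$. Fix such an $i$.

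In regime G we have $|L_a|=O(h)$. If $a$ contains $f$ faults, Taylor expansion shows that $L_a$ has mean $(f-\frac12)\gamma/c+O(h^3)$ and variance $\gamma/c+O(h^3)$. The Berry–Esseen theorem gives the required law for $B_i^g+\psi(p)/r$.

In regime P we have $B_i^g=N\ln q+(d-N)U(\ell)$, where $N$ counts successes. The law of $N$ is within $o(1)$ of $\mathrm{Poisson}(\sigma q^{X_i}/r)$, and $dU(\ell)+\psi(p)/r=h\sigma/r+o(1)$. This again gives the required law.

Different stations are independent given $\mathbf X$, and so are components that share no probe. Since degrees are bounded, Chebyshev's inequality gives (T2). □

**Lemma 2.** *Assume (T1). For all $f\in[0,1]^n$ and $\omega\in\mathbb R^n$, with sums over the probes of one station and norms over $i$,*
$$\Big\|\frac1d\sum_{a\ni i}\tau_a\Psi(f_{a\setminus i})-\psi(\langle f\rangle)\Big\|=o(1), \tag{3}$$
$$\Big\|\frac1d\sum_{a\ni i}\tau_a\sum_{j\in a\setminus i}\partial_j\Psi(f_{a\setminus i})\,\omega_j-\psi'(\langle f\rangle)\langle\omega\rangle\Big\|\le o(1)\|\omega\|. \tag{4}$$

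*Proof.* Let $D(f_1,\dots,f_{k-1})_i$ be the average of $\tau_a\prod_lf_l(j_l)$ over the probes $a\ni i$ and the orderings of $a\setminus i$. We claim that if $|f_l|\le1$ for $l\ge2$, then
$$\Big\|D-\prod_l\langle f_l\rangle\Big\|\le o(1)\|f_1\|. \tag{5}$$
Let $\eta'$ be the error in (T1). Suppose first that $|f_1|\le1$. Taking $f_k$ to be the sign of $D-\prod_l\langle f_l\rangle$ bounds the mean absolute value of this vector by $\eta'$. Its entries are bounded, so its norm is at most $K\sqrt{\eta'}$.

Now let $\|f_1\|=1$ and $R=(\eta')^{-1/4}$. The entries of $f_1$ of absolute value at most $R$ contribute at most $KR\sqrt{\eta'}$. The remaining part $f_1'$ satisfies $\langle|f_1'|\rangle\le1/R$ and $|D(f_1',f_2,\dots)|\le KW|f_1'|$. By (Q1) it contributes at most $K(1/R+\eta)$. This proves (5).

Replacing $\Psi$ by $\Psi_0$ costs $o(1)$ in (3), and at most $o(1)W|\omega|$ entrywise in (4). The sum in (4) is then $-(k-1)\gamma D(\omega,1-h_0f,\dots,1-h_0f)$. The sum in (3) is a linear combination of at most two terms $D$ with bounded arguments. Both claims follow from (5). □

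### 3.3 One Phase

We will also run BP with a slightly wrong prior, of log-odds $\theta+z$. A *state* consists of $z$ and the vectors $v^g=(v_{a\to i})$ of the active stations, with entries in a fixed interval $[-K,K]$ that contains all values of (2). Put
$$w_i^g=\frac1c\sum_{a\ni i,\ a\text{ in station }g}v_{a\to i},\qquad \xi_g=\langle w^g\rangle-\frac{\psi(p)}r,\qquad x=z+\sum_g\xi_g .$$
Here and below, sums over $g$ run over active stations. Then
$$y_i=\theta+\sum_g\Big(B_i^g+\frac{\psi(p)}r\Big)+x+\sum_g\big(w_i^g-\langle w^g\rangle\big), \tag{6}$$
so $x$ is a bias common to all beliefs.

Assume that $\mathbf T$ is $p$-typical, and mark updated values by $+$. On failed probes $u_{a\to j}=o(1)$. Hence (2) and (3) show that a phase of station $g$, applied to *any* state, gives
$$\|w^{g+}-\psi(\langle b\rangle)/r\|\le\eta_1,\qquad\text{where }\eta_1=o(1). \tag{7}$$
Call a state *flat* if $\|w^g-\langle w^g\rangle\|\le\eta_1$ for all active $g$. All states visited by BP are flat, and so are all fixed points.

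For two states with the same active stations, let $\Delta$ denote differences and put
$$\rho_g=\|\Delta w^g-\Delta\xi_g\|+c^{-1/2}\|\Delta v^g\|,\qquad \rho=\sum_g\rho_g .$$

**Lemma 3.** *Let $\mathbf T$ be $p$-typical, and apply a phase of station $g$ to a flat state with $s$ active stations. Then*
$$\langle b\rangle=\mu_s(x)+o(1),\qquad \xi_g^+=\varphi_s(x)/r+o(1). \tag{8}$$
*For two flat states with the same $s$ active stations,*
$$\big|\Delta\xi_g^+-\Delta\varphi_s(x)/r\big|\le o(1)|\Delta x|+K\rho,\qquad \rho_g^+\le o(1)\big(|\Delta x|+\rho\big). \tag{9}$$

*Proof.* By (6), flatness and (T2), we have $\langle S(y)\rangle=\mu_s(x)+o(1)$ and $\langle S'(y)\rangle=\mu_s'(x)+o(1)$. Together with (7), this proves (8).

The segment joining two flat states consists of flat states. Differentiating (2) along it gives
$$\dot v^+_{a\to i}=\tau_a\sum_{j\in a\setminus i}\partial_j\Psi\cdot S'(y_j-u_{a\to j})\,\big(\Delta y_j-\Delta v_{a\to j}/c\big),$$
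where $\Delta v^g=0$ if $g$ is not yet active. Note that $\|\Delta y-\Delta x\|\le\rho$ and $\|\Delta v^g\|/c\le c^{-1/2}\rho$. By regularity, $\|\dot v^{g+}\|\le K(|\Delta x|+\rho)$.

Deleting $u_{a\to j}$ and $\Delta v_{a\to j}/c$ from the formula changes $\dot v^{g+}$, and hence $\dot w^{g+}$, by at most $o(1)(|\Delta x|+\rho)$ in norm. Applying (4) with $f=S(y)$ and $\omega=S'(y)\Delta y$, we get
$$\Big\|\dot w^{g+}-\tfrac1r\psi'(\langle S(y)\rangle)\,\langle S'(y)\Delta y\rangle\Big\|\le o(1)(|\Delta x|+\rho).$$
The constant subtracted here equals $\varphi_s'(x)\Delta x/r+o(1)|\Delta x|+O(\rho)$. Integrating along the segment proves (9). □

The errors in (9) are proportional to the distance between the two states. This lets us follow arbitrarily small perturbations for arbitrarily long.

## 4 Threshold on the Number of Phases

We measure the quality of the beliefs by
$$\mathrm{err}=\frac1n\sum_i\big|b_i-P(X_i=1\mid\mathbf T)\big|.$$
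The bit error rate (BER) of BP exceeds the optimal one by at most $2E[\mathrm{err}]$.

**Theorem 4.** *Fix $k\ge2$, $r\ge1$, $\gamma>0$, regime G or P, and a compact interval $I\subset(0,1)$. There are $C,\delta_0>0$ such that, for every $\varepsilon>0$ and all sufficiently small $\eta$, the following hold for any sequence of $\eta$-quasirandom networks with $d$ fixed and $n\to\infty$, and any sweep orders.*

*(a) For every $p\in I$, $\limsup_nE[\mathrm{err}]\le\varepsilon$ at the end of the first sweep.*

*(b) Suppose $\Lambda<r$ on $I$. For every $p\in I$, whp BP has a unique fixed point and converges to it geometrically. Moreover $\limsup_nE[\sup\mathrm{err}]\le\varepsilon$, where the supremum is over all times after the first sweep.*

*(c) Suppose $\Lambda>r$ on $I$. For all but countably many $p\in I$, whp the beliefs do not converge. For Lebesgue-almost every $p\in I$, whp every sweep after the first $C\ln n$ contains a phase that starts with $\mathrm{err}\ge\delta_0$.*

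*Proof.* By Lemma 1 we may assume that $\mathbf T$ is $p$-typical. Unless stated otherwise, $z=0$.

**Part (a).** Let $\beta_i=S(\theta+\psi(p)+\sum_gB_i^g)$, which depends only on the outcomes of the probes through $i$. Since $1-hX_j=q^{X_j}$,
$$P\big(X_i=1\mid\mathbf T,(X_j)_{j\ne i}\big)=S\Big(\theta+\sum_gB_i^g+\frac1c\sum_{a\ni i}\tau_a\Psi(X_{a\setminus i})\Big).$$
By (3) with $f=\mathbf X$, this vector is whp within $o(1)$ of $\beta$. Taking conditional expectations given $\mathbf T$ yields
$$\limsup_n\frac1n\sum_iE\big|P(X_i=1\mid\mathbf T)-\beta_i\big|=o(1). \tag{10}$$
Since $\varphi_s(0)=0$ for all $s$, (8) gives $\xi=o(1)$ at the end of the first sweep. By (6), $\|b-\beta\|=o(1)$, which proves (a).

**The linearized sweep.** Assume from now on that $\Lambda\ne r$ on $I$, and put $\alpha=\Lambda/r$. By (8), every later sweep acts as $\xi^+=\Phi(\xi)+o(1)$, where $\Phi$ is the composition of the $r$ maps
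$$\xi_g\leftarrow\varphi_r\Big(\sum_l\xi_l\Big)\Big/r$$
in the order of that sweep. Its derivative $A$ at $0$ is the composition of the maps $e_g\leftarrow-\alpha\sum_le_l$.

We use the classical energy argument for relaxation methods [13]; a similar calculation limits parallelism in coordinate descent [1]. Define
$$|e|_*^2=\sum_le_l^2+\alpha\Big(\sum_le_l\Big)^2 .$$
A linearized phase subtracts $G=e_g+\alpha\sum_le_l$ from $e_g$. Expanding the squares, it changes $|e|_*^2$ by exactly
$$-2G^2+(1+\alpha)G^2=(\alpha-1)G^2 .$$
If $G=0$ in every phase of a sweep, then $e_g=-\alpha\sum_le_l$ for all $g$, so $e=0$. By compactness there is $\kappa\in(0,\frac14)$ such that, for all $p\in I$, all $r!$ orders and all $e$,
$$|Ae|_*\le(1-3\kappa)|e|_*\ \text{ if }\alpha<1,\qquad |Ae|_*\ge(1+3\kappa)|e|_*\ \text{ if }\alpha>1. \tag{11}$$

Now take two flat states with all stations active, both having Euclidean norms $|\xi|,|z|\le2\delta$, where $\delta\le1$. During the next sweep both have $|x|\le K\delta+o(1)$, so
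$$\Delta\varphi_r(x)=\big(-\Lambda+O(\delta)+o(1)\big)\Delta x .$$
Put $e_g=\Delta\xi_g+\alpha\Delta z/(1+\Lambda)$. Then $\Delta x=\sum_le_l+\Delta z/(1+\Lambda)$, and the update $\Delta\xi_g\leftarrow-\alpha\Delta x$ becomes $e_g\leftarrow-\alpha\sum_le_l$. Applying (9) in each phase, we find that over the whole sweep
$$\begin{aligned}|e^+-Ae|_*&\le K_1(\delta+o(1))\big(|e|_*+|\Delta z|\big)+K_1\rho,\\ \rho^+&\le o(1)\big(|e|_*+|\Delta z|+\rho\big),\end{aligned} \tag{12}$$
where $K_1$ does not depend on $\delta$. We take $\delta\le\kappa/(8K_1)$, and choose $\eta$ after $\delta$.

**Part (b).** Near $0$, (11) gives $|\xi^+|_*\le(1-2\kappa)|\xi|_*+o(1)$. Since $\xi=o(1)$ after the first sweep, $\xi=o(1)$ at all later times. With (6) and (10), this proves the error bound.

By Brouwer's theorem the equations (2) have a fixed point. At any fixed point, (8) gives $x=\varphi_r(x)+o(1)$. As $x$ and $\varphi_r(x)$ have opposite signs, $x=o(1)$, and hence $\xi=o(1)$. Apply (12) to this fixed point and the BP run, with $\Delta z=0$:
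$$|e^+|_*+2K_1\rho^+\le(1-\kappa)\big(|e|_*+2K_1\rho\big).$$
Since $\rho$ controls every $\Delta v^g$, the messages converge geometrically to the fixed point. The fixed point was arbitrary, so it is unique.

**Part (c).** Instability alone is not enough, because the standard initialization starts at $\xi=o(1)$ and might lie on a trajectory that converges. We proceed in four steps.

*Step 1: a run that leaves never returns.* Each phase map in $\Phi$ is injective, because $\varphi_r$ is strictly monotone. Thus $\Phi$ vanishes only at $0$. By (11) there is $\delta_1>0$ such that $|\Phi(\xi)|_*\ge(1+2\kappa)|\xi|_*$ for $|\xi|_*\le\delta_1$. On the rest of the bounded range of $\xi$, compactness gives $|\Phi(\xi)|_*\ge2\delta_2>0$. Take $\delta\le\min(\delta_1,\delta_2)$. If $|\xi|_*>\delta$ at the end of a sweep, the same then holds at the end of every later sweep. We say that the run has *escaped*.

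*Step 2: runs with different priors separate.* On the same $p$-typical $\mathbf T$, run BP with priors $p$ and $\tilde p\in I$, where $|\tilde p-p|\le\eta$. Suppose that both runs have $|\xi|\le2\delta$ at the ends of sweeps $1,\dots,t$. We claim that
$$|\tilde p-p|\le K(1+\kappa)^{-t}. \tag{13}$$
If $g$ is the first station to act, (9) with $s=0$ gives $\Delta\xi_g=-(\alpha V_0/V+o(1))\Delta z$. Since $V_0\ge V$ and $\Lambda\ge\alpha>1$, at the end of the first sweep
$$|e|_*\ge|e_g|\ge\Big(\alpha-\frac\alpha{1+\Lambda}-o(1)\Big)|\Delta z|\ge\frac{|\Delta z|}3 .$$
Repeated use of (9) also gives $\rho\le o(1)|\Delta z|$ at that time. Hence
$$|\Delta z|\le3|e|_*,\qquad K_1\rho\le\kappa|e|_* .$$
By (11) and (12), these two inequalities imply $|e^+|_*\ge(1+\kappa)|e|_*$, and they remain true after the sweep. At the end of sweep $t$ we therefore have $(1+\kappa)^{t-1}|\Delta z|/3\le|e|_*\le K$. This proves (13).

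*Step 3: few priors avoid escape.* Let $\mathcal E_t(\mathbf T)$ be the set of $p\in I$ for which $\mathbf T$ is $p$-typical and the run with prior $p$ has not escaped by sweep $t$. Replacing $p$ by a prior within $\eta$ in the definition of $\xi$ shifts $\xi$ by $o(1)$. So (13) applies to any two points of $\mathcal E_t(\mathbf T)$ within distance $\eta$. Consequently $\mathcal E_t(\mathbf T)$ has measure at most $K\eta^{-1}(1+\kappa)^{-t}$, and $\bigcap_t\mathcal E_t(\mathbf T)$ is finite.

There are only countably many pairs of a network in our sequence and an outcome vector. For $p$ outside a countable set, the run therefore escapes on every $p$-typical $\mathbf T$.

To bound the time of escape, we use a Shtarkov sum [12]. The law $P_p$ of $\mathbf T$ is a mixture of its $n+1$ conditional laws given the number of faults, and these do not depend on $p$. Thus $\sum_{\mathbf T}\sup_pP_p(\mathbf T)\le n+1$, and
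$$\int_IP_p\big(p\in\mathcal E_t(\mathbf T)\big)\,dp\le(n+1)K\eta^{-1}(1+\kappa)^{-t}.$$
For $t=\lceil3\ln n/\ln(1+\kappa)\rceil$ the right side is summable in $n$. Hence the integrand tends to zero for almost every $p$.

*Step 4: consequences of escape.* At the end of a sweep, each $\xi_g$ equals $\varphi_r(x)/r+o(1)$, where $x$ is the bias at the start of that station's phase. After escape, every sweep therefore has a phase starting with $|x|\ge\delta/K$. By (8), at that time $|\langle b\rangle-p|\ge2\delta_0$ for a constant $\delta_0>0$. The true posteriors have average $E[\langle\mathbf X\rangle\mid\mathbf T]$, which tends to $p$ in probability. So whp $\mathrm{err}\ge\delta_0$ at all these times.

Finally, if the beliefs converged, then by (6) so would $x$. By (8) its limit would satisfy $x=\varphi_r(x)+o(1)$ and hence be $o(1)$. This contradicts the recurrence of $|x|\ge\delta/K$. □

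All estimates are uniform over networks, so the theorem also applies to the random networks of Section 2.

## 5 Effect of the Probe Length

We now describe how the threshold depends on the probes. Put $J=\frac12$ in regime G and $J=(1-q+q\ln q)/(1-q)^2$ in regime P.

**Corollary 5.** *In both regimes $\Lambda<k-1$. Thus, in the setting of Theorem 4, $k-1$ phases per sweep always suffice, and fully parallel BP converges whp for $k=2$. Moreover, $\Lambda\to0$ as $\gamma\to0$ and as $\gamma\to\infty$, and $\max_\gamma\Lambda=(k-1)F(p)$, where $F(p)>0$ does not depend on $k$ and*
$$F(p)\sim\frac{p\ln(1/p)}J\qquad(p\to0).$$

*Proof.* Put $\lambda=\gamma(1-h_0p)^{k-2}$, so that $\Lambda=(k-1)\lambda V$. The law of $H$ depends on $k$ and $\gamma$ only through $\lambda$. The estimators $\frac12+H/\gamma$ in regime G and $(1-\sum_gN^g/\sigma)/h$ in regime P have mean-square error $1/\lambda$. Clipping them to $[0,1]$ strictly improves them, so $\lambda V<1$.

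Next,
$$V=p\,E[1-S(\theta+H)\mid X=1]\le p .$$
Using $1-S(y)\le e^{-y/2}$, we also get $V\le e^{-\gamma/8}$ in regime G and $V\le e^{-\sigma(1-\sqrt q)^2/2}$ in regime P. These bounds give the two limits.

Given $X=1$, the variable $H$ has mean $J\lambda(1-h_0p)$ and variance $O(\lambda)$. Fix $\varepsilon\in(0,1)$, put $\lambda_0=\ln(1/p)/J$, and let $p\to0$. At $\lambda=(1-\varepsilon)\lambda_0$, we have $\theta+H\to-\infty$ in probability, so $V\sim p$. For $\lambda\le(1+\varepsilon)\lambda_0$ we have $\lambda V\le(1+\varepsilon)\lambda_0p$. For larger $\lambda$, the mean of $\theta+H$ is $\Omega_\varepsilon(\lambda)$, and Chebyshev's inequality gives $\lambda V=O_\varepsilon(p)$. Hence $F(p)\sim\lambda_0p$. □

Fully parallel BP is therefore below threshold at every signal level if $k-1<1/F(p)$, and above it at some signal levels if $k-1>1/F(p)$. At fixed noise, $\gamma$ is proportional to the number of probes. For long probes, adding more of them first takes BP across the threshold and only later brings it back.

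The resulting loss of accuracy can be total.

**Corollary 6.** *Consider regime G with $r=1$, and fix $I$ and $\varepsilon>0$. There is $\gamma$ such that, for all sufficiently large $k$, and then all sufficiently large $d$, random regular networks satisfy the following for almost every $p\in I$.*

1. *After any fixed number $t\ge1$ of iterations, $\limsup_n\mathrm{BER}\le\varepsilon$.*
2. *For some constant $C'$, whp from iteration $C'\ln n$ on, BP alternates forever between declaring at least $(1-\varepsilon)n$ components faulty and declaring at most $\varepsilon n$ faulty.*

*Proof.* Choose $\gamma$ with $2e^{-\gamma/8}<\varepsilon$. For fixed $t$, the depth-$t$ neighborhood of a given component is whp a tree. Its belief is then the exact posterior given the probes of that tree. These include its own probes, so the proof of (10) applies to this posterior too. By (T2), the limiting BER is at most
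$$E\min\{S(\theta+H),\,1-S(\theta+H)\}+o(1)\le2V+o(1)<\varepsilon .$$

In regime G, $\varphi_1(x)=(k-1)\gamma\,(p-\mu_1(x))$, and $\mu_1$ does not depend on $k$. Choose $R$ such that $P(|\theta+H|>R-2)<\varepsilon/2$ on $I$. Since $\mu_1'>0$, for large $k$ we have $|\varphi_1(x)|\ge3\min(|x|,R)$ for all $x$. In particular $\Lambda\ge3$.

By Step 3 above, whp the run escapes within $C\ln n$ iterations. By (8), each later iteration then reverses the sign of $x$ and satisfies $|x^+|\ge2\min(|x|,R)$. After a bounded number of further iterations, $|x|\ge R$ forever. By (6) and (T2), all but $\varepsilon n$ of the $y_i$ then have the sign of $x$. □

## 6 Conclusions

For weak probes on regular quasirandom networks, the parallelism of BP diagnosis has a sharp limit: equal stations taking turns should each update less than a fraction $1/\Lambda$ of the probes. At the least favorable probing rate this fraction is inversely proportional to $k-1$. An analysis of a fixed number of iterations cannot detect the limit, because on random networks it predicts nearly optimal diagnosis even where fully parallel BP eventually fails.

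The result gives a mechanism by which longer or more numerous probes make BP worse, as was observed in [11]. It does not cover those experiments, which used 20 components and no leak. Extending the threshold to strongly informative probes remains open, as do the boundary case $r=\Lambda$ and the removal of the exceptional priors in Theorem 4(c).
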